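# Learning Within an Instance Without Shrinking the Market

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a seller with limited supply can learn an auction from the bids, run it on those same bidders, and remain exactly truthful. The learning-within-an-instance mechanism of Balcan, Prasad, and Sandholm sells to a random subset of the bidders. It earns the best revenue available on that subset, less a partition-discrepancy term. Our mechanism competes with the best auction of the class on the *entire* market. For any $(d,h)$-delineable class and $n$ bidders with $b$-bit bids, its expected revenue is at least
$$(1-\varepsilon)\mathrm{OPT}-O\big(d^2(d\ln(h+1)+\ln(nb/\varepsilon))\,\Delta/\varepsilon\big),$$
where $\Delta$ is the largest change in revenue caused by deleting two bidders. We also give a version for arbitrary real valuations. For boosted VCG auctions, we obtain a loss that is linear in $d$ and has no explicit dependence on $n$, and we prove that this is optimal up to logarithmic factors.

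## 1 Introduction

A seller in a *combinatorial auction* divides $m$ indivisible items among $n$ bidders who have private values for bundles. If she has no prior and no past data, the bids are her only evidence about which auction to run. Using that evidence can give bidders a reason to lie.

Random sampling removes this incentive by choosing each group's auction from another group's bids. With unlimited supply both groups can be served, and the revenue approaches that of the best pricing in a given class [Goldberg et al., 2006; Balcan et al., 2005]. With limited supply, the two allocations may conflict.

Balcan, Prasad, and Sandholm [2021], henceforth BPS, gave a general solution for limited supply. Their *learning-within-an-instance* (LWI) mechanism places each bidder of the set $S$ in a participatory group $S_{par}$ with probability $p$. It learns from the other bidders and sells only to $S_{par}$. For a delineable class $\mathcal M$, their main guarantee (Theorem 2 there) says that with high probability
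$$\mathsf{Rev}\ \ge\ \mathrm{OPT}(S_{par})-\varepsilon W(S)-2\tau. \tag{1}$$
Here $\mathrm{OPT}$ is the best revenue in $\mathcal M$, $W$ is the optimal welfare, and $\tau$ is the *partition discrepancy*: the largest gap, over $\mathcal M$, between revenue on $S_{par}$ and expected revenue on a learning group. For $p=1/3$ they bound it by
$$\tau\le\|\tilde v\|_2\sqrt{2n\,\mathrm{Pdim}(\mathcal M)\ln\big(4e^2\,\mathrm{Pdim}(\mathcal M)W(S)/\delta\big)}, \tag{2}$$
where $\tilde v_i$ is the most that adding bidder $i$ to a set of at least $n/3-5\sqrt n$ bidders can change an auction's revenue. The loss from shrinking $S$ to $S_{par}$ does not vanish in large markets.

In this paper we remove both market shrinkage and partition discrepancy. A first attempt would give each bidder the auction that is best for everyone else. But different bidders may then face different auctions, and an item may be sold twice. One can reject bidders whenever the choices disagree, but then a near tie between two auctions can destroy all revenue. Shared random noise resolves near ties at a cost logarithmic in the number of candidate auctions. This does not suffice either. A delineable class can have a different best auction for each of the $2^{nb}$ profiles of $b$-bit bids, so the cost can be linear in $n$.

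Our learner fixes one parameter at a time. It scores the candidate values so that only a few are in contention on any given instance, and so that deleting two bidders barely changes the scores.

### 1.1 Setup and the Main Mechanism

There are $n\ge2$ bidders with public identities. Bidder $i$ has a valuation $v_i:2^{\{1,\dots,m\}}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. Items may remain unsold. We write $S$ for the profile of valuations, and $S_{-ij}$ for the profile without bidders $i$ and $j$.

The auctions in $\mathcal M$ are deterministic, incentive compatible, and individually rational. They charge nonnegative payments and can be run on any subset of the bidders. Let $\mathrm{OPT}(S')=\sup_{M\in\mathcal M}\mathsf{Rev}_M(S')$. We assume $\mathrm{OPT}(S)>0$, since otherwise our revenue bounds are trivial. The *pair sensitivity* of the instance is
$$\Delta(S)=\max_{i\ne j}\ \sup_{M\in\mathcal M}\ \big|\mathsf{Rev}_M(S)-\mathsf{Rev}_M(S_{-ij})\big|.$$

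A *learner* makes $k$ successive choices, which form its *history*. Each partial history determines a finite set of candidates for the next choice, independently of the bids. Each complete history names an auction in $\mathcal M$. On input $S'$, each candidate $a$ has a score $s(a;S')$, and at least one score is positive. The learner's *seed* consists of an independent rate-one exponential variable $E_a$ for every partial history and candidate. Among the candidates with positive score, it chooses the one minimizing $E_ae^{-s(a;S')}$.

**Learning-by-consensus mechanism (LBC).** Parameter: a learner.

1. Draw one seed.
2. With this seed, run the learner on $S_{-ij}$ for every pair $i\ne j$.
3. *Admit* bidder $i$ if the $n-1$ runs that omit her all produce the same history.
4. Run the auction named by that history on all of $S$. Admitted bidders receive their bundles and make their payments. All others receive nothing and pay nothing.

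Any two admitted bidders $i,j$ share the run on $S_{-ij}$. So step 4 uses a single auction, and the allocation is feasible. A bidder's report affects neither whether she is admitted nor which auction she faces if admitted. Hence LBC is individually rational and incentive compatible *for every seed*. Steps 2–4 are the cross-checking construction of Ha and Hartline [2013]. Our task is to design learners that are nearly optimal and pass this check.

### 1.2 Summary of the Contributions of this Paper

In Section 2 we prove guarantees of the form $(1-\varepsilon)\mathrm{OPT}(S)-K\Delta(S)/\varepsilon$ for finite and for delineable classes. Compared with (1) and (2), the benchmark is the full market, $\varepsilon W(S)$ becomes $\varepsilon\,\mathrm{OPT}(S)$, and the dependence on $n$ is at most logarithmic. We also give an instance on which LBC earns $m$ and LWI earns at most $1$.

In Section 3 we treat the boosted auction classes of BPS with real valuations. There $K$ is linear in the number of parameters. A lower bound against all truthful mechanisms matches this up to logarithmic factors.

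In Section 4 we give a variant that is truthful in expectation and whose dependence on the failure probability is logarithmic.

### 1.3 Additional Related Research

Consensus estimates are due to Goldberg and Hartline [2003]. Ha and Hartline [2013] added cross-checking and obtained a constant-factor approximation to an envy-free benchmark for single-parameter bidders. We allow arbitrary valuations and obtain a factor close to one against a given class of auctions. Our Theorem 1 is a limited-supply counterpart of the finite-class bound of Balcan et al. [2005]. Balcan et al. [2022] study how much revenue survives market shrinkage when the population's valuations are known.

Several of our tools come from differential privacy. Each choice of our learner is a truncated exponential mechanism [McSherry and Talwar, 2007], which by itself gives only approximate truthfulness. Nissim et al. [2012] obtain exact truthfulness by mixing in a mechanism that penalizes misreports, and Huang and Kannan [2012] obtain it for welfare. Coupling choices through shared exponential variables is standard; see Angel and Spinka [2019].

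Searching over intervals at several scales goes back to private quasi-concave optimization [Beimel et al., 2013]. Beimel et al. [2019], Kaplan et al. [2020], and Karni and Tsfadia [2026] apply such optimization one coordinate at a time, and we borrow that organization. Auction revenue is not quasi-concave, so we use a different score. Balcan et al. [2018a] privately optimize piecewise Lipschitz functions, including revenue, under a dispersion assumption.

## 2 Main Guarantees of our Mechanism

Throughout, $\varepsilon,\delta\in(0,1)$. Complete proofs are in the appendix. Call a history *safe* if each of its choices $a$ has $s(a;S)>1$.

**Lemma 1.** *Let $0\le\eta\le1<t$. Suppose that after every partial history:*

1. *$|s(a;S_{-ij})-s(a;S)|\le\eta$ for all $a$ and all $i\neq j$;*
2. *some candidate has $s(a;S)\ge t$;*
3. *at most $L$ candidates have $s(a;S)>-1$.*

*Then, with probability at least $1-2k\eta-kLe^{1-t}$, all runs in LBC produce the same safe history.*

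The number of runs does not enter this bound. A single round already handles finite classes.

**Theorem 1.** *Let $\mathcal M$ be finite and let $K=4(1+\ln(|\mathcal M|/\delta))$. There is a learner such that, for every $S$, LBC earns at least $(1-\varepsilon)\mathrm{OPT}(S)$ with probability at least*
$$1-\delta-\frac{K\Delta(S)}{\varepsilon\,\mathrm{OPT}(S)}. \tag{3}$$
*In particular, $\mathbf E[\mathsf{Rev}]\ge(1-\varepsilon-\delta)\mathrm{OPT}(S)-K\Delta(S)/\varepsilon$.*

A class parameterized by $\theta\in\mathbb R^d$ is *$(d,h)$-delineable* [Balcan et al., 2018b] if, for every set of bidders, there are at most $h$ hyperplanes such that revenue is affine in $\theta$ on each face of their arrangement. We include the lower-dimensional faces in this requirement. For boosted VCG auctions, this holds when ties are broken in a fixed order. We take $h\ge1$ and allow it to depend on $n$.

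Let $\mu^d$ be the standard Gaussian measure on $\mathbb R^d$. For real valuations we use the benchmark
$$\mathrm{OPT}^{\ell}(S)=\max\big\{y:\ \mu^d\{\theta:\mathsf{Rev}_\theta(S)\ge y\}\ge2^{-\ell}\big\}.$$
As $\ell$ grows, it increases to the supremum of revenue over the full-dimensional faces. Our main result is the following.

**Theorem 2.** *Let $\mathcal M$ be $(d,h)$-delineable and let $\ell$ be a positive integer. Consider either of two settings.*

*(a) $S$ belongs to a publicly known list of at most $2^\ell$ profiles, and $B(S)=\mathrm{OPT}(S)$.*

*(b) $S$ is arbitrary, and $B(S)=\mathrm{OPT}^\ell(S)$.*

*There is a learner for which LBC earns at least $B(S)-\varepsilon\,\mathrm{OPT}(S)$ with probability at least (3), where*
$$K=O\big(d^2(d\ln(h+1)+\ln(\ell/\delta))\big).$$
*In particular,*
$$\mathbf E[\mathsf{Rev}]\ \ge\ B(S)-(\varepsilon+\delta)\mathrm{OPT}(S)-K\Delta(S)/\varepsilon.$$

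*Proof sketch.* Round $j$ chooses $\theta_j$, whose candidate values are the leaves of a balanced binary tree. A node scores highly if all its values extend to good auctions, while its parent contains both a nearly optimal value and a noticeably worse one. Such a parent must straddle an endpoint of one of a few intervals. So few nodes are in contention at each depth, and Lemma 1 applies. The scores use only extrema and quantiles of revenue, so they are stable even if deleting two bidders moves every hyperplane. □

The precision $\ell$ enters only through its logarithm. For $b$-bit bids, part (a) applies with $\ell=nb$. In part (b), suppose revenue is at least $y$ on a ball of radius $r\le1$ centered within distance $R$ of the origin. Then $\ell=O(R^2+d\ln(2d/r))$ gives $\mathrm{OPT}^\ell(S)\ge y$, so $K$ grows only as $\ln\ln(1/r)$. The mechanism needs no estimate of $\Delta(S)$ or $\mathrm{OPT}(S)$.

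### 2.1 Pair Sensitivity

Deleting two bidders one after the other shows that $\Delta(S)\le2\|\tilde v\|_\infty$. Fix $d,h,\varepsilon,\delta$. For $b$-bit bids, our additive loss is then $O(\|\tilde v\|_\infty\ln(nb))$. The bound (2) is of order at least $\sqrt n\,\|\tilde v\|_\infty$, and at least $n\|\tilde v\|_\infty$ when the $\tilde v_i$ are comparable.

Our first example shows what the change of benchmark gains.

**Example 1** (Market shrinkage). *Let $m=n$, and let bidder $i$ want only item $i$, at value $1$. The class offers each bidder her item at a common price, so $\mathrm{OPT}(S)=n$ and $\Delta(S)=2$. Price $1$ shows that $\tau\ge\max\{0,2|S_{par}|-n\}$. Hence the right side of (1) is at most $n/2$, whatever the parameters of LWI. Theorem 2(a), with $\ell$ polynomial in $n$ and $\varepsilon=\delta=\sqrt{\ln n/n}$, gives expected revenue $n-O(\sqrt{n\ln n})$.*

Our second example separates the mechanisms themselves.

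**Example 2** (LBC versus LWI). *There are $m\ge3$ identical items and $2m$ unit-demand bidders of value $1$. The class contains two auctions: VCG on all items, and a second-price auction for one item. VCG earns $m$ when more than $m$ bidders are present, and $0$ otherwise. Thus $\Delta(S)=0$, and LBC with $\varepsilon=1/2$ earns $m$ with probability at least $1-\delta$.*

*Now run LWI, breaking ties toward the one-item auction. If $|S_{par}|\le m$, neither auction earns more than $1$. If $|S_{par}|>m$, VCG earns nothing on any learning group and is not selected. So LWI earns at most $1$ for all values of its parameters.*

Revenue need not be monotone in the set of bidders. A seller who prefers the benchmark $\mathrm{OPT}(S_{par})$ can run LBC on $S_{par}$.

Like $\tau$, pair sensitivity is a supremum over the whole class. For finite classes, it is enough that the auction we compete with is robust. For $\kappa>0$, define the Lipschitz envelope [McShane, 1934]
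$$\mathsf{Rev}^\kappa_M(S)=\inf_{S'}\big(\mathsf{Rev}_M(S')+\kappa\,\mathrm{dist}(S,S')\big),$$
where $\mathrm{dist}$ counts the bidders whose valuation or presence differs. It equals $\mathsf{Rev}_M(S)$ if altering any $j$ bidders of $S$ costs $M$ at most $\kappa j$, for every $j$.

**Corollary 1.** *For finite $\mathcal M$, any $\kappa>0$, and $K$ as in Theorem 1, there is a learner such that, for every $S$,*
$$\mathbf E[\mathsf{Rev}]\ge(1-\varepsilon-\delta)\max_{M\in\mathcal M}\mathsf{Rev}^\kappa_M(S)-2K\kappa/\varepsilon.$$

## 3 Population-Size-Independent Auctions

A *linear-boosted class* assigns to each allocation $\alpha$ a feature vector $\varphi(\alpha)\in\mathbb R^d$ with $\|\varphi(\alpha)\|_1\le m$. A parameter $\omega\in[-R,R]^d$ defines the boost $\lambda(\alpha)=\langle\omega,\varphi(\alpha)\rangle$. Write $W(\alpha)=\sum_iv_i(\alpha)$ and $W_{-i}(\alpha)=W(\alpha)-v_i(\alpha)$. The auction selects an allocation $\alpha^*$ maximizing $W+\lambda$, and charges bidder $i$
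$$\max_\alpha\big(W_{-i}(\alpha)+\lambda(\alpha)\big)-\big(W_{-i}(\alpha^*)+\lambda(\alpha^*)\big).$$

With boosts bounded by $R$, this covers the bundling-boosted, bundle-boosted, bundle-size-boosted, and sparse bundling-boosted auctions studied by BPS.

**Theorem 3.** *For every linear-boosted class and every $\zeta>0$, there is a learner such that, for all real-valued profiles $S$,*
$$\mathbf E[\mathsf{Rev}]\ge(1-2\varepsilon)\mathrm{OPT}(S)-\zeta-O\!\left(\Big(d\ln\big(2+\tfrac{mR}{\zeta}\big)+\ln\tfrac1\varepsilon\Big)\frac{\Delta(S)}{\varepsilon}\right).$$
*The same holds if $\omega$ is restricted to $[0,R]^d$.*

*Proof sketch.* Revenue is discontinuous in $\omega$. However, scaling $\omega$ down slightly before rounding it to a grid loses little on every profile. This adapts the price-discounting argument attributed to Nisan (see Balcan et al. [2005]). We then apply Theorem 1 to the grid. □

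### 3.1 A Matching Lower Bound

**Theorem 4.** *For every $d\ge1$ and $\varepsilon\le1/16$, there is a market and a linear-boosted class with $d$ parameters and $R=2$ for which the following holds. Every individually rational mechanism that is truthful in expectation has a profile $S$ with $\Delta(S)\le4$ and*
$$\mathbf E[\mathsf{Rev}]\le(1-\varepsilon)\mathrm{OPT}(S)-\frac{d}{200\,\varepsilon}.$$
*This remains true for a subclass of $2^d$ auctions.*

*Proof sketch.* We use the equal-revenue method of Goldberg et al. [2006] on $d$ independent groups of bidders. The benchmark profits from each group's random fluctuation, and a truthful mechanism cannot. □

Thus the loss in Theorem 3 is optimal up to logarithmic factors. The loss in Theorem 1, with $\delta=\varepsilon$, is optimal up to a constant when $|\mathcal M|\ge1/\varepsilon$.

## 4 High-Confidence Learning Within an Instance

The failure probability in (3) decreases only in proportion to $\Delta(S)/\mathrm{OPT}(S)$, because an unlucky seed can reject many bidders at once. If truthfulness in expectation suffices, the rejections can be made independent. Let $v_{\max}$ be the largest value of any bidder in $S$ for any bundle.

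**Theorem 5.** *In the setting of Theorem 1 (with $B=\mathrm{OPT}$) or Theorem 2, there is a feasible, ex post individually rational mechanism that is truthful in expectation and, with probability at least $1-3\delta$, satisfies*
$$\mathsf{Rev}\ge B(S)-(\varepsilon+4\delta)\mathrm{OPT}(S)-6K\Delta(S)/\varepsilon-v_{\max}\ln(1/\delta).$$

*Proof sketch.* A bidder's incentives depend only on her own probability of being admitted to each auction. We preserve these probabilities, but first draw the auction and then admit the bidders independently. □

## 5 Conclusions and Future Research

Learning within an instance does not require setting bidders aside, even when supply is limited. If deleting two bidders has little effect on revenue, an exactly truthful mechanism can nearly match the best auction of a delineable class on the whole market.

Several questions remain open. Theorem 2 is cubic in $d$, while our lower bound is linear, and we do not know whether its dependence on $\ell$ can be removed. The results of BPS also cover classes known only to have finite pseudodimension, and ours do not. We have not obtained the confidence of Theorem 5 together with truthfulness for every seed. Finally, Theorem 1 uses $O(n^2|\mathcal M|)$ revenue evaluations, but we make no efficiency claim for Theorem 2.

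## A Omitted results and proofs from Section 2

*Proof of Lemma 1.* Put $\rho=Le^{1-t}$. Fix a partial history and abbreviate $s(a)=s(a;S)$. Let
$$Z=\sum_{a:\,s(a)>1}e^{s(a)}\ \ge\ e^t,\qquad \pi(a)=\frac{e^{s(a)}}{Z}\,\mathbf 1[s(a)>-1].$$
The candidates with $s(a)>1$ have total $\pi$-weight $1$. The others have total weight at most $Le/Z\le\rho$.

Since $\eta\le1$, a candidate with $s(a)>1$ has positive score in every run. A candidate with $s(a)\le-1$ has positive score in none. So all runs that have reached this history choose a given $a$ with $s(a)>1$ whenever
$$E_ae^{-s(a)+\eta}<E_{a'}e^{-s(a')-\eta}\quad\text{for all }a'\ne a\text{ with }s(a')>-1.$$
Among independent exponential variables, each is the smallest with probability proportional to its rate. This event therefore has probability at least $e^{-2\eta}\pi(a)/(1+\rho)$. By the same fact, any single run chooses any given $a$ with probability at most $e^{2\eta}\pi(a)$.

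For a complete history $\mathbf a$, let $\pi(\mathbf a)$ be the product of the weights of its choices. Different rounds use independent variables, so
$$\sum_{\mathbf a\text{ safe}}\pi(\mathbf a)=1,\qquad\sum_{\mathbf a}\pi(\mathbf a)\le e^{k\rho}, \tag{4}$$
$$\Pr[\text{all runs produce }\mathbf a]\ge e^{-2k\eta-k\rho}\,\pi(\mathbf a)\quad\text{for safe }\mathbf a, \tag{5}$$
$$\Pr[\text{a given run produces }\mathbf a]\le e^{2k\eta}\,\pi(\mathbf a)\quad\text{for all }\mathbf a. \tag{6}$$
Summing (5) over safe histories and using $e^{-x}\ge1-x$ proves the lemma. □

### Normalized revenue

Let $f_M(S')=\mathsf{Rev}_M(S')/\mathrm{OPT}(S')$, with $f_M(S')=1$ if $\mathrm{OPT}(S')=0$. Then $f_M(S')\in[0,1]$ and $\sup_Mf_M(S')=1$. Moreover,
$$f_M(S')-f_M(S)=\frac{\mathsf{Rev}_M(S')-\mathsf{Rev}_M(S)+f_M(S')\big(\mathrm{OPT}(S)-\mathrm{OPT}(S')\big)}{\mathrm{OPT}(S)}.$$
For $S'=S_{-ij}$, both differences in the numerator have absolute value at most $\Delta(S)$. Hence
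$$|f_M(S_{-ij})-f_M(S)|\le\sigma:=2\Delta(S)/\mathrm{OPT}(S). \tag{7}$$

In each application of Lemma 1 below, we will have
$$2k\eta=\frac{K\Delta(S)}{\varepsilon\,\mathrm{OPT}(S)},\qquad kLe^{1-t}=\delta. \tag{8}$$
We may assume $\eta\le1$, since otherwise (3) is negative. The expectation bounds follow from the probability bounds, because revenue is nonnegative and the promised revenue is at most $\mathrm{OPT}(S)$.

*Proof of Theorem 1.* Use one round with candidate set $\mathcal M$. Set $t=1+\ln(|\mathcal M|/\delta)$ and
$$s(M;S')=t\big(f_M(S')-1+\varepsilon\big)/\varepsilon.$$
The largest score is always $t$. By (7), Lemma 1 applies with $\eta=t\sigma/\varepsilon$ and $L=|\mathcal M|$, and (8) holds with $K=4t$. When all runs make the same safe choice $M$, everyone is admitted and $f_M(S)>1-\varepsilon$. □

*Proof of Corollary 1.* We have $0\le\mathsf{Rev}^\kappa_M\le\mathsf{Rev}_M$. By the triangle inequality, deleting two bidders changes $\mathsf{Rev}^\kappa_M$ by at most $2\kappa$. Repeat the preceding proof with $\mathsf{Rev}^\kappa_M$ in place of $\mathsf{Rev}_M$ and $2\kappa$ in place of $\Delta(S)$. □

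### Choosing one coordinate

Fix $\gamma>0$, $t>1$, and a nonempty set $X\subset\mathbb R$ of at most $2^D$ points. Repeatedly halving the sorted set $X$ gives a binary tree of depth at most $D$. Its nodes are sets of consecutive points, and its leaves are singletons.

Suppose each input $S'$ determines two functions $g^-_{S'}\le g^+_{S'}$ on $X$. Suppressing $S'$, define
$$T=\max_Xg^-,\qquad \mathrm{lo}(I)=\min_Ig^+-T,\qquad \mathrm{hi}(I)=\max_Ig^--T.$$
The candidates are the nodes of the tree. A node $I$ with parent $P$ has score
$$s(I;S')=\frac t\gamma\min\big\{\mathrm{lo}(I)+5\gamma,\ \ \mathrm{hi}(P)+\gamma,\ \ -\mathrm{lo}(P)-3\gamma\big\}. \tag{9}$$
For the root, only the first term is used.

**Lemma 2.** *For every input, some node has score at least $t$. Suppose further that:*

- *passing from $S$ to any $S_{-ij}$ changes $g^-$ and $g^+$ by at most $\sigma$ at each point;*
- *for every $y$, there is a union $J$ of at most $H$ intervals with $\{g_S^->y\}\subseteq J\cap X\subseteq\{g_S^+\ge y\}$.*

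*Then conditions 1 and 3 of Lemma 1 hold with $\eta=2t\sigma/\gamma$ and $L=1+4HD$. Moreover, if $s(I;S)>0$, then every $x\in I$ satisfies $g_S^+(x)>\max_Xg_S^--5\gamma$.*

*Proof.* Follow the path from the root to a maximizer of $g^-$. Every node on it has $\mathrm{hi}=0$, and its leaf has $\mathrm{lo}\ge0$. Let $I$ be the first node on the path with $\mathrm{lo}(I)\ge-4\gamma$. If $I$ has a parent $P$, then $\mathrm{lo}(P)<-4\gamma$. So every term of the minimum in (9) is at least $\gamma$, and $I$ has score at least $t$.

Deleting two bidders changes each value of $\mathrm{lo}$ and $\mathrm{hi}$ by at most $2\sigma$. This gives condition 1.

For condition 3, evaluate everything at $S$ and take the set $J$ for $y=T-2\gamma$. If a nonroot node has score greater than $-1$, then, since $t>1$, its parent satisfies
$$\mathrm{hi}(P)>-2\gamma>\mathrm{lo}(P).$$
Thus $P$ contains a point with $g^->y$, which lies in $J$, and a point with $g^+<y$, which does not. So $P$ contains two consecutive points of $X$ of which exactly one lies in $J$. There are at most $2H$ such pairs. Each lies in at most $D$ internal nodes, and each internal node has two children. Including the root, at most $1+4HD$ nodes have score greater than $-1$.

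The last claim follows from the first term in (9). □

### Delineable classes

*Proof of Theorem 2.* An arrangement of $h$ hyperplanes in $\mathbb R^d$ has at most $\sum_{i\le d}2^i\binom hi\le H:=(2h+1)^d$ faces, all convex. Set
$$\gamma=\frac{\varepsilon}{6d},\quad D=\ell+1+\lceil d\log_2(2H^2)\rceil,\quad t=1+\ln\frac{d(1+4HD)}{\delta},\quad K=48d^2t.$$
This $K$ has the stated order.

The learner has $k=d$ rounds. At the start of round $j$, its history determines a prefix $u=(\theta_1,\dots,\theta_{j-1})$. It chooses a node using the scores (9), and sets $\theta_j$ to the smallest point of that node.

For each part of the theorem, we define $X$ and $g^\pm$ for every prefix and verify the hypotheses of Lemma 2. Lemma 1 then applies. Equation (8) holds because $dLe^{1-t}=\delta$ and
$$2d\eta=\frac{4dt\sigma}{\gamma}=\frac{48d^2t\,\Delta(S)}{\varepsilon\,\mathrm{OPT}(S)}.$$
It then remains to bound the revenue of the auction named by a safe history.

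*Part (a).* For a prefix $u$, let $F_{S'}(u)=\sup_zf_{(u,z)}(S')$, where $z$ ranges over all completions. Put
$$g^-_{S'}(x)=g^+_{S'}(x)=F_{S'}(u,x).$$
For each profile $S''$ in the public list, place in $X$ one point $x$ with $F_{S''}(u,x)\ge F_{S''}(u)-\gamma$. Then $|X|\le2^\ell\le 2^D$, and $X$ depends only on $u$ and the list.

The first hypothesis of Lemma 2 follows from (7). For the second, take $J=\{x\in\mathbb R:F_S(u,x)>y\}$. For each face $C$ of the arrangement for $S$, the set
$$\{(x,z):(u,x,z)\in C,\ f_{(u,x,z)}(S)>y\}$$
is convex. Its projection onto $x$ is therefore an interval, and $J$ is the union of these at most $H$ projections.

Since $S$ is in the list, $\max_Xg^-_S\ge F_S(u)-\gamma$. By Lemma 2, a safe choice has $F_S(u,\theta_j)>F_S(u)-6\gamma$. The empty prefix has $F_S=1$. So a safe history ends with $f_\theta(S)\ge1-6d\gamma=1-\varepsilon$.

*Part (b).* For a prefix $u$ of length $|u|$ and for $\beta\in(0,1]$, define
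$$Q_\beta(u;S')=\max\big\{y:\ \mu^{d-|u|}\{z:f_{(u,z)}(S')\ge y\}\ge\beta\big\}.$$
The maximum exists by continuity of measure from above. When $|u|=d$, we read $\mu^0$ as a point mass, so that $Q_\beta(u;S')=f_u(S')$.

Let $\beta_j=2^{-\ell}(2H^2)^{-j}$. In round $j$, put
$$g^-_{S'}(x)=Q_{H\beta_j}((u,x);S'),\qquad g^+_{S'}(x)=Q_{\beta_j}((u,x);S').$$
Then $g^-\le g^+$. Let $X$ consist of the $2^D-1$ points that divide $\mathbb R$ into intervals of Gaussian measure $2^{-D}$. Changing a function by at most $\sigma$ everywhere changes its quantiles by at most $\sigma$. So (7) gives the first hypothesis of Lemma 2.

For a face $C$ of the arrangement for $S$ and a level $y$, let
$$\nu_{C,y}(x)=\mu^{d-j}\{z:(u,x,z)\in C,\ f_{(u,x,z)}(S)\ge y\}.$$
Prékopa's theorem [1973] states that integrating a log-concave function over some of its variables gives a log-concave function. We apply it to the indicator of a convex set of pairs $(x,z)$, multiplied by the Gaussian density of $z$. It shows that $\nu_{C,y}$ is log-concave, so its superlevel sets are intervals. For $j=d$ this is immediate, since $\nu_{C,y}$ is the indicator of an interval.

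Take $J=\bigcup_C\{\nu_{C,y}\ge\beta_j\}$. If $g_S^-(x)>y$, then $\sum_C\nu_{C,y}(x)\ge H\beta_j$, so $x\in J$. If $x\in J\cap X$, then $g_S^+(x)\ge y$. This is the second hypothesis.

We next show that $X$ contains a good point. Let $y=Q_{\beta_{j-1}}(u;S)$. By Fubini's theorem, some face $C$ satisfies
$$\int\nu_{C,y}\,d\mu^1\ge\beta_{j-1}/H=2H\beta_j.$$
Since $\nu_{C,y}\le1$, the interval $\{\nu_{C,y}\ge H\beta_j\}$ has Gaussian measure at least $H\beta_j>2^{-D}$. It therefore contains a point of $X$, and $g_S^-\ge y$ at that point.

By Lemma 2, a safe choice now satisfies
$$Q_{\beta_j}((u,\theta_j);S)>Q_{\beta_{j-1}}(u;S)-5\gamma.$$
For the empty prefix, $Q_{\beta_0}=\mathrm{OPT}^\ell(S)/\mathrm{OPT}(S)$. After $d$ safe rounds, $\mathsf{Rev}_\theta(S)\ge\mathrm{OPT}^\ell(S)-\varepsilon\,\mathrm{OPT}(S)$. □

## B Omitted proofs from Section 3

*Proof of Theorem 3.* Let $\xi=\min\{1,\zeta/(6m^2R)\}$. Let $\mathcal M'$ consist of the auctions in $\mathcal M$ whose parameters are multiples of $\xi^2R$. Then $|\mathcal M'|\le(1+2/\xi^2)^d$.

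Given $\omega$, round each coordinate of $(1-\xi)\omega$ toward zero to obtain a grid point $\omega'$. This preserves nonnegativity. On every allocation, the corresponding boosts satisfy
$$|\lambda'-(1-\xi)\lambda|\le m\xi^2R,\qquad|\lambda'-\lambda|\le2m\xi R.$$

Let $\alpha$ and $\alpha'$ be the allocations that the two auctions choose on $S$. Their optimality gives
$$W(\alpha)+\lambda(\alpha)\ge W(\alpha')+\lambda(\alpha'),$$
$$W(\alpha')+(1-\xi)\lambda(\alpha')\ge W(\alpha)+(1-\xi)\lambda(\alpha)-2m\xi^2R.$$
Adding $1-\xi$ times the first inequality to the second yields $W(\alpha')\ge W(\alpha)-2m\xi R$.

Under $\omega$, bidder $i$ has utility $\max(W+\lambda)-\max(W_{-i}+\lambda)\ge0$. Passing to $\omega'$ raises this by at most $4m\xi R$. A bidder who receives nothing has utility zero, so at most $m$ bidders have positive utility under $\omega'$. Total utility therefore rises by at most $4m^2\xi R$.

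Revenue is welfare minus total utility, so
$$\mathsf{Rev}_{\omega'}(S)\ge\mathsf{Rev}_\omega(S)-6m^2\xi R\ge\mathsf{Rev}_\omega(S)-\zeta.$$
The pair sensitivity of $\mathcal M'$ is at most that of $\mathcal M$. Applying Theorem 1 to $\mathcal M'$ with $\delta=\varepsilon$ completes the proof. □

*Proof of Theorem 4.* Let $N=\lfloor1/(16\varepsilon)\rfloor^2$ and $n=m=dN$. Bidder $i$ has value $w_i\in\{1,2\}$ for every bundle containing item $i$, and value zero for all other bundles. Divide the items, together with their bidders, into $d$ groups of size $N$.

Let $\varphi(\alpha)$ count the items sold from each group, and break ties toward selling more items. On these profiles, the auction $\omega$ offers each bidder of group $j$ her item at price $\max\{0,-\omega_j\}$. Each payment is at most $2$ and does not depend on the other bidders. So $\Delta(S)\le4$.

Draw the $w_i$ independently and uniformly. Let $Y_j$ be the number of high values minus the number of low values in group $j$. Price $1$ earns $N$ from this group, and price $2$ earns $N+Y_j$. By Hölder's inequality,
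$$\mathbf E|Y_j|\ge\frac{(\mathbf EY_j^2)^{3/2}}{(\mathbf EY_j^4)^{1/2}}\ge\sqrt{N/3}.$$
Since $Y_j$ is symmetric, even the subclass $\omega\in\{-1,-2\}^d$ has $\mathbf E[\mathrm{OPT}]\ge n+d\sqrt N/4$.

Now fix a mechanism, a bidder, and the other bids. Let $x_w$ be the probability that she receives her item when she reports $w$, and let $p_w$ be her expected payment. Individual rationality gives $p_1\le x_1$. Truthfulness gives $2x_2-p_2\ge2x_1-p_1$. Together these imply $p_1+p_2\le2x_2\le2$. Hence $\mathbf E[\mathsf{Rev}]\le n$.

Using $\varepsilon\le1/16$ and $1/(32\varepsilon)\le\sqrt N\le1/(16\varepsilon)$, we obtain
$$\mathbf E[(1-\varepsilon)\mathrm{OPT}-\mathsf{Rev}]\ge(1-\varepsilon)\frac{d\sqrt N}{4}-\varepsilon dN\ge\frac{11}{64}d\sqrt N\ge\frac d{200\,\varepsilon}.$$
Some profile has at least this gap. □

## C Omitted proofs from Section 4

*Proof of Theorem 5.* Use the learner of the relevant theorem. For a complete history $\mathbf a$, let $r_i(\mathbf a)$ be the probability that LBC admits bidder $i$ with history $\mathbf a$. This does not depend on her report. Put
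$$r(\mathbf a)=\max_ir_i(\mathbf a),\qquad c=\sum_{\mathbf a}r(\mathbf a).$$
For different histories $\mathbf a$, the events that someone is admitted with history $\mathbf a$ are disjoint. Hence $c\le1$.

The new mechanism sells nothing if $c=0$. Otherwise it draws $\mathbf a$ with probability $r(\mathbf a)/c$ and admits each bidder $i$ independently with probability $c\,r_i(\mathbf a)/r(\mathbf a)$. It then performs step 4 of LBC.

Only one auction is used, so the outcome is feasible and ex post individually rational. Bidder $i$ is admitted with history $\mathbf a$ with probability exactly $r_i(\mathbf a)$. She thus faces a lottery over incentive-compatible auctions that her report cannot influence, and the mechanism is truthful in expectation.

Let $x=K\Delta(S)/(\varepsilon\,\mathrm{OPT}(S))$. We may assume $6x+4\delta\le1$, since otherwise the claimed revenue bound is negative. By (8), $x=2k\eta$ and $k\rho=\delta$. In particular $\eta\le1$, so (4)–(6) apply. They give
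$$r_i(\mathbf a)\ge e^{-x-\delta}\pi(\mathbf a)\ \text{ for safe }\mathbf a,\qquad r(\mathbf a)\le e^x\pi(\mathbf a)\ \text{ for all }\mathbf a,\qquad c\ge e^{-x-\delta}.$$
The probability of drawing an unsafe history is therefore at most
$$e^{2x+\delta}(e^\delta-1)\le e^{1/3}e^{1/4}\delta\le2\delta.$$

Condition on a safe history. Its auction earns at least $B(S)-\varepsilon\,\mathrm{OPT}(S)$ on $S$. Each bidder is admitted with probability at least $e^{-3x-2\delta}\ge1-3x-2\delta$.

Let $Y$ be the total payment lost through rejections. It is a sum of independent variables in $[0,v_{\max}]$, and $\mathbf EY\le(3x+2\delta)\mathrm{OPT}(S)$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbf Ee^{Y/v_{\max}}\le e^{2\mathbf EY/v_{\max}}$. By Markov's inequality, with probability at least $1-\delta$,
$$Y\le(6x+4\delta)\mathrm{OPT}(S)+v_{\max}\ln(1/\delta).$$
Subtracting $Y$ from the auction's revenue gives the stated bound, with total failure probability at most $3\delta$. □
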